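\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inr}[2]{\left\langle#1,#2\right\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Achieving a High Elo Rating on Any Connected Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A group of $n$ players, all rated $0$, fixes the results (win, loss or draw) of $k$ games in order to raise one member's Elo rating. Shah showed that a rating of order $\min(n,k^{1/3})$ is possible when any two players may meet. Can an organizer prevent this by restricting who may play whom? This paper shows that the answer is no, as long as the permitted pairs form a connected graph. For every pot function and every connected graph, any chosen player can come within an absolute constant factor of the highest rating possible with no restrictions. This includes stars and binary trees, which contain no long chain of opponents. For the standard logistic pot function and $n=o(k^{1/3})$, even the leading constant is the same on all connected graphs. We also answer a question of Shah: when any two players may meet, a rating of order $\min(n,k^{1/3})$ can be reached from any initial ratings with non-negative average.
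\end{abstract}

\section{Introduction}
The Elo system \cite{elo} rates competitors in chess and many other games by moving points between the two players after each game. Shah \cite{shah} asked how high a rating $n$ colluding players can manufacture in $k$ games, and found that a large group does far better than a pair. In the standard system two players reach only order $\log k$, while $k^{1/3}$ players reach order $k^{1/3}$. Shah's strategies keep searching the whole group for two players of nearly equal rating. That suggests a defense, which is to give each player a fixed list of permitted opponents. This paper asks how well it works: \textbf{if only the pairs joined in a graph $G$ may play, how high can a given player be rated after $k$ games?}

We use the model of \cite{shah}. A \emph{pot function} is a non-decreasing function $\sigma:\R\to[0,1]$ with $\sigma(z)+\sigma(-z)=1$. When players $a$ and $b$ with ratings $r_a$ and $r_b$ meet, $a$ takes from $b$ the (possibly negative) amount
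\begin{equation}\label{eq:rule}
o-\sigma(r_a-r_b),\qquad\text{where } o=1,\ \tfrac12,\ 0\ \text{ if $a$ wins, draws, loses.}
\end{equation}
Ratings may be any real numbers. The standard choice is the logistic function $\sigma(z)=1/(1+e^{-cz})$ with $c>0$. A game moves at most one point and preserves the sum of the ratings, and the rule depends only on rating differences.

There is reason to expect the defense to work. A win with a lead of $z$ earns only $\sigma(-z)$, so a high rating seems to need a long chain of players, each rated slightly above the next. A star has no path with more than three players, and a complete binary tree has none with more than $O(\log n)$. Shah's first strategy, which repeatedly pairs two equally rated players, is stuck on a star after one game. The graph also matters in the analysis of honest play, where the convergence bounds of Olesker-Taylor and Zanetti \cite{oz} are governed by a spectral gap. For rigged play, it turns out to matter very little.

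\subsection{Setting and results}
Let $G$ be a connected graph whose vertices are $n\ge2$ players, all initially rated $0$. Let $R(G,v,k)$ be the highest rating that player $v$ can have after at most $k$ games, each played along an edge of $G$. We choose the edges, their order and the results. Write $R(n,k)$ for the value on the complete graph, which is the quantity studied in \cite{shah}. Implied constants are absolute unless stated otherwise. In particular they do not depend on $\sigma$ or $G$.

The rest of the paper has four sections.
\begin{enumerate}
\item[] Section \ref{sec:path}: a procedure for spreading out the ratings along a path.
\item[] Section \ref{sec:lower}: a strategy for any connected graph, which moves a path back and forth through a spanning tree.
\item[] Section \ref{sec:upper}: an upper bound for the complete graph that matches this strategy up to a constant factor.
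\item[] Section \ref{sec:dis}: open questions and related transport problems.
\end{enumerate}
The main theorem says that the $n-1$ edges of any spanning tree are worth a fixed fraction of all $\binom n2$ pairs.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0>0$ such that for every pot function, every connected graph $G$ on $n\ge2$ players, every player $v$ and every $k\ge1$,
\[
c_0\,R(n,k)\le R(G,v,k)\le R(n,k)
\qquad\text{and}\qquad
R(G,v,k)\ge c_0\min\bigl(n,k^{1/3}\bigr).
\]
\end{theorem}

For the logistic function, \cite{shah} determines $R(2,k)$ up to an additive constant and $R(n,k)$ up to logarithmic factors, with a phase transition at $n=k^{1/3}$. Well below the transition, the graph does not even affect the leading constant.

\begin{theorem}\label{thm:logistic}
Let $\sigma(z)=1/(1+e^{-cz})$ with $c>0$. Let $G$ be a connected graph on $n\ge2$ players, let $v$ be any player and let $k\ge1$. If $n\ge k^{1/3}$, then $R(G,v,k)=\Theta(k^{1/3})$. If $n\le k^{1/3}$ and $L=\log(k/n^3)$, then
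\[
R(G,v,k)=\frac{n-1}{2c}\Bigl(L+O\bigl(\log(2+L)\bigr)\Bigr).
\]
The implied constants depend only on $c$.
\end{theorem}

The strategy in \cite{shah} for unequal initial ratings needs the freedom to negate all of them, and its guarantee degrades as $\sigma$ becomes steep. Shah asks whether a non-negative average is enough. It is, with constants independent of $\sigma$.

\begin{theorem}\label{thm:initial}
Fix any pot function, and give $n\ge2$ players any initial ratings with non-negative average.
\begin{enumerate}
\item[(a)] On any connected graph, some player can be brought to a rating of at least $(n-1)/16$ in $O(n^3)$ games.
\item[(b)] On the complete graph, for every $k\ge1$, some player can be brought to a rating of $\Omega(\min(n,k^{1/3}))$ in at most $k$ games.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:initial} is proved in Section \ref{sec:lower}. Theorems \ref{thm:main} and \ref{thm:logistic} are assembled at the end of Section \ref{sec:upper}.

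\begin{remark}
Part (b) does not extend to all connected graphs. Take a star with leaves rated $1$ and center rated $-(n-1)$. During $k\le n/4$ games the center stays at least $n/2$ below every leaf, so nobody exceeds $1+k\,\sigma(-n/2)$. For a fixed logistic function this tends to $1$ as $n\to\infty$.
\end{remark}

\section{Case of a path}\label{sec:path}
Our strategies have a parameter $\lambda\ge1/4$, the rating gap we try to open between neighbors. Define
\[
s(\lambda)=\begin{cases}1/4&\lambda=1/4,\\ \sigma(-\lambda)/2&\lambda>1/4.\end{cases}
\]
This function is non-increasing. It is an amount that a player can always collect from an opponent who trails by at most $\lambda$.

\begin{lemma}\label{lem:push}
Let $\lambda\ge1/4$. If $r_a-r_b\le\lambda$, then in at most two games between them, $a$ can take from $b$ a net amount in $[s(\lambda),1]$.
\end{lemma}
\begin{proof}
Put $z=r_a-r_b$ and $\tau=\sigma(-z)\ge\sigma(-\lambda)$. A win for $a$ takes $\tau$, which is enough unless $\lambda=1/4$ and $\tau<1/4$. In that case start with a draw, in which $a$ takes $\tau-1/2$. The lead of $a$ becomes $z+2\tau-1<-1/4\le-z$. A win for $a$ now takes between $\sigma(z)=1-\tau$ and $1$. The net amount lies in $[1/2,1/2+\tau]$.
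\end{proof}

This is the only place where draws are used, and they are not needed if $\sigma(-1/4)\ge1/4$. Until Theorem \ref{thm:lower}, fix $\lambda\ge1/4$ with $s(\lambda)>0$.

\begin{definition}
Let $P=(x_1,\dots,x_m)$ be an oriented path, with \textbf{foot} $x_1$ and \textbf{head} $x_m$. Call $P$ \textbf{taut} if
\[
\lambda\le r_{x_{i+1}}-r_{x_i}\le17\lambda\qquad\text{for }1\le i<m.
\]
Let $y_P$ be the vector with entry $9\lambda\bigl(i-\frac{m+1}2\bigr)$ at $x_i$ and entry $0$ at all players off $P$.
\end{definition}

Suppose $P$ is taut and has mean rating $\mu$. Every rating on $P$ is within $17\lambda m$ of $\mu$. Also $r_{x_i}-\lambda i$ is non-decreasing in $i$, so
\begin{equation}\label{eq:taut}
r_{x_1}\le\mu-\frac{\lambda(m-1)}2
\qquad\text{and}\qquad
\frac1q\sum_{i>m-q}r_{x_i}\ge\mu+\frac{\lambda(m-q)}2\quad(1\le q\le m).
\end{equation}
As in the lower bounds of \cite{shah}, we count games with a sum of squares. Here it measures the distance to the target $y_P$. We write $\norm\cdot$ for the Euclidean norm.

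\begin{lemma}\label{lem:tighten}
From any ratings $r$, games along $P$ can produce ratings $r'$ for which $P$ is taut, with the number $g$ of games satisfying
\[
4\lambda s(\lambda)\,g\le\norm{r-y_P}^2-\norm{r'-y_P}^2.
\]
\end{lemma}
\begin{proof}
Let $e$ be the current rating vector minus $y_P$. If $r_{x_{i+1}}-r_{x_i}<\lambda$, set $(a,b)=(x_{i+1},x_i)$. If this gap exceeds $17\lambda$, set $(a,b)=(x_i,x_{i+1})$. In both cases $r_a-r_b<\lambda$ and $e_b-e_a>8\lambda$. By Lemma \ref{lem:push}, in at most two games $a$ takes some $\tau\in[s(\lambda),1]$ from $b$. This lowers $\norm e^2$ by
\[
2\tau(e_b-e_a-\tau)\ge2s(\lambda)(8\lambda-1)\ge8\lambda s(\lambda).
\]
Repeat while $P$ is not taut. The process stops because $\norm e^2\ge0$.
\end{proof}

We call this \textbf{tightening} $P$. If $G$ is itself a path and all ratings are $0$, one tightening brings the head to at least $\lambda(n-1)/2$ in $O(\lambda n^3/s(\lambda))$ games. The next section achieves nearly the same on every tree.

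\section{Lower bound for general $G$}\label{sec:lower}
It is enough to work in a tree $T$ on $n\ge2$ players. At each moment only the players on one path, the \emph{snake}, are active. The snake crawls through $T$, picking up players and leaving others behind. Each player left behind is the lowest on the snake at that moment, so the rest of the snake gains. Then the snake crawls back, this time leaving behind its highest players, who will support it on the next pass.

The intuition for the cost is as follows. With $\lambda=1/4$ and a snake of about $D$ players, a step takes about $D^2$ games, so a pass takes about $nD^2$. About $(n/D)^2$ passes are needed, and $D$ cancels. For this to work the snake must keep the same length, up to a constant factor, throughout its trip.

\begin{lemma}\label{lem:snake}
Let $v$ be a vertex of $T$. There are an integer $D\le n$ and oriented paths $Q_0,\dots,Q_N$ in $T$ with the following properties.
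\begin{enumerate}
\item[(i)] Each $Q_t$ has at least $\max(2,D/2)$ and at most $2D$ vertices.
\item[(ii)] Each $Q_{t+1}$ arises from $Q_t$ by adding a new foot, removing the foot, or reversing the orientation. There is exactly one reversal.
\item[(iii)] For each vertex $x$, the set $\{t:x\in Q_t\}$ is a nonempty interval.
\item[(iv)] The head of $Q_N$ is $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $v=v_0,v_1,\dots,v_h$ be a longest path starting at $v$. Put $D=h+1$ and $i=\lfloor(h-1)/2\rfloor$. Deleting the edge $v_iv_{i+1}$ leaves a tree $T_1\ni v_0$, which we root at $v_i$, and a tree $T_2\ni v_h$, which we root at $v_{i+1}$.

Take a depth-first walk of $T_1$ that, at each of $v_i,\dots,v_1$, enters the child leading to $v_0$ last. Stop it at its last visit to $v_0$. This walk $\omega_1$ visits all of $T_1$. A vertex $x$ lies on the path from the root to the walker exactly while the walker is in the subtree of $x$. This is a nonempty interval of time, and it lasts to the end of the walk exactly when $x\in\{v_0,\dots,v_i\}$. Define a walk $\omega_2$ in $T_2$ from $v_{i+1}$ to $v_h$ in the same way.

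In the first phase, keep the head at $v_h$ while the foot follows $\omega_1$. This ends with the path $(v_0,\dots,v_h)$. Reverse it. In the second phase, keep the head at $v_0$ while the foot follows $\omega_2$ backwards. Properties (ii) and (iv) are immediate.

Paths in the first phase contain $v_i,\dots,v_h$, and paths in the second contain $v_0,\dots,v_{i+1}$. So each has at least $h/2$ edges. No path in $T$ has more than $2h$ edges, and (i) follows. Each of $v_0,\dots,v_i$ is present for a final part of the first phase and all of the second. Every other vertex of $T_1$ is present for one interval of the first phase only. The same argument with time reversed applies to $T_2$, proving (iii).
\end{proof}

In the language of \cite{rs}, the $Q_t$ form a path decomposition of $T$. Obtaining one from depth-first search is standard, and the two phases serve to ensure (i) and (iv).

The strategy is now short. \textbf{In a forward sweep, tighten $Q_0,\dots,Q_N$ in turn. In a backward sweep, tighten $Q_N,\dots,Q_0$ in turn, each with the opposite orientation. Alternate the two, beginning and ending with a forward sweep.}

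We first measure progress, assuming that the ratings on $T$ sum to $0$. Let $a_t$ be the number of removals in the sequence $Q_0,\dots,Q_t$, and let $b_t=a_t+|Q_t|$. Then $a_0=0$ and $b_N=n$. Name the removed vertices $\ell_1,\dots,\ell_{a_N}$ in order of removal, and the added vertices $u_{b_0+1},\dots,u_n$ in order of addition. A vertex may appear in both lists. By (iii), for each $t$ the players are partitioned into
\[
\{\ell_1,\dots,\ell_{a_t}\},\qquad Q_t,\qquad\{u_{b_t+1},\dots,u_n\}.
\]
Define the following functions of the current ratings:
\[
X_j=\sum_{i\le j}r_{\ell_i}\quad(0\le j\le a_N),
\qquad
Y_j=-\sum_{i>j}r_{u_i}\quad(b_0\le j\le n).
\]
The total rating on $Q_t$ is $Y_{b_t}-X_{a_t}$. Put $H_j=j(n-j)/2$. If $n$ ratings with mean $0$ are spaced exactly $\lambda$ apart, the lowest $j$ sum to $-\lambda H_j$. Each sweep shrinks the amount by which we may fall short of this ideal.

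\begin{lemma}\label{lem:progress}
Let $\gamma=1+D^2/(2n^2)$ and $\alpha>0$. If $Y_j\le(\gamma\alpha-1)\lambda H_j$ for all $j$ before a forward sweep, then $X_j\le(\alpha-1)\lambda H_j$ for all $j$ after it. The same holds for a backward sweep with $X$ and $Y$ exchanged.
\end{lemma}
\begin{proof}
We induct on $j$, starting from $X_0=0$. Consider the moment in a forward sweep when $\ell_{a+1}$ is about to leave the snake $Q_t$, so $a=a_t$. Put $b=b_t$ and $m=b-a$. The players $u_{b+1},\dots,u_n$ have not yet played in this sweep, so $Y_b$ still has its starting value. The players $\ell_1,\dots,\ell_{a+1}$ will not play again in it, so $X_a$ and $X_{a+1}$ have their final values. Since $\ell_{a+1}$ is the foot of a taut path with mean $(Y_b-X_a)/m$, (\ref{eq:taut}) gives
\[
X_{a+1}\le\frac{m-1}mX_a+\frac1mY_b-\frac{\lambda(m-1)}2.
\]
Direct expansion shows
\[
\frac{m-1}mH_a+\frac1mH_b=H_{a+1}-\frac{m-1}2.
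\]
Substituting the bounds on $X_a$ and $Y_b$ therefore yields
\[
X_{a+1}\le(\alpha-1)\lambda H_{a+1}+\frac{\alpha\lambda}m\left((\gamma-1)H_b-\frac{m(m-1)}2\right).
\]
We have $H_b\le n^2/8$, so $(\gamma-1)H_b\le D^2/16$. By (i), $m(m-1)/2\ge m^2/4\ge D^2/16$. The last term is thus at most $0$, which completes the induction.

In a backward sweep, $u_b$ leaves as the head of a taut path. So (\ref{eq:taut}) with $q=1$ gives
\[
Y_{b-1}\le\frac{m-1}mY_b+\frac1mX_a-\frac{\lambda(m-1)}2,
\]
where now $X_a$ has its starting value. Since $H_j=H_{n-j}$, the same computation gives a downward induction from $Y_n=0$.
\end{proof}

Next we count games. Call the ratings on a tree with $n$ players and mean $\mu$ \textbf{level} if $\norm{r-\mu}\le2n$, where the norm is taken over that tree. The difficulty in the count is that a player who joins the snake may be rated far from it. A second sum of squares shows that on average this is not so.

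\begin{lemma}\label{lem:cost}
Suppose the ratings on $T$ are level with mean $0$. Let $J\ge(n/D)^2$ and $B=\lambda^2JnD^2$. Then $J$ alternating sweeps take $O\bigl(B/(\lambda s(\lambda))\bigr)$ games, and end with $\norm r^2=O(B)$.
\end{lemma}
\begin{proof}
List the oriented paths that get tightened as $P_1,\dots,P_I$, and put $y^i=y_{P_i}$. Let $r^0$ be the initial ratings and $r^i$ the ratings after tightening $P_i$. Each step from $P_i$ to $P_{i+1}$ adds an endpoint, removes an endpoint, or reverses the path. There are at most $Jn$ additions, $Jn$ removals and $2J$ reversals. Summing Lemma \ref{lem:tighten} over $i$ and expanding the squares, the total number $g$ of games satisfies
\begin{equation}\label{eq:telescope}
4\lambda s(\lambda)g+\norm{r^I-y^I}^2
\le\norm{r^0-y^1}^2+\norm{y^I}^2+2\sum_{i<I}\left|\inr{r^i}{y^{i+1}-y^i}\right|.
\end{equation}
Since $B\ge n^3/16$ and $D\le n$, both $\norm{r^0}^2\le4n^2$ and $\norm{y^i}^2=O(\lambda^2D^3)$ are $O(B)$. Both claims follow if the sum in (\ref{eq:telescope}) is $O(B)$.

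At a reversal, $y^{i+1}=-y^i$. The entries of $y^i$ sum to $0$ and $P_i$ is taut, so the term is $O(\lambda^2D^3)$. Reversals contribute $O(J\lambda^2D^3)=O(B)$ in total.

Now suppose step $i$ adds or removes the endpoint $x$. Let $P$ be the longer of the two paths, let $m=|P|$, and let $\beta_i$ be $r^i_x$ minus the mean of $r^i$ on $P$. In terms of indicator vectors,
\[
y^{i+1}-y^i=\pm\tfrac92\lambda\,(m\mathbf 1_x-\mathbf 1_P).
\]
So the term equals $\frac92\lambda m|\beta_i|=O(\lambda^2D^2+\beta_i^2)$, and it remains to show $\sum\beta_i^2=O(B)$.

At a removal $P$ is taut, so $\beta_i^2=O(\lambda^2D^2)$. These terms sum to $O(B)$. For the additions, let $E$ be the sum of squares of the vector obtained by replacing the ratings on the current snake by their mean. Tightenings and reversals leave $E$ unchanged. A removal raises $E$ by $\frac m{m-1}\beta_i^2$, and an addition lowers it by $\frac m{m-1}\beta_i^2$. Initially $E\le\norm{r^0}^2$, and $E$ is never negative. Hence
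\[
\sum_{\text{additions}}\beta_i^2\le\norm{r^0}^2+2\sum_{\text{removals}}\beta_i^2=O(B).\qedhere
\]
\end{proof}

To apply the strategy several times, or from unequal ratings, we need a way to make ratings level.

\begin{lemma}\label{lem:level}
Any ratings $r$ with mean $\mu$ on a tree with $n$ players can be made level in at most $n\norm{r-\mu}_1$ games.
\end{lemma}
\begin{proof}
Assume $\mu=0$. For an edge $ab$, let $\phi_{ab}=-\phi_{ba}$ be the total rating on $a$'s side of the edge. Then $|\phi_{ab}|\le\norm r_1/2$ and $r_a=\sum_{b\sim a}\phi_{ab}$. While some edge has $\phi_{ab}\ge1$ and $r_a\ge r_b$, let $b$ beat $a$. This moves between $1/2$ and $1$ points. It lowers $|\phi_{ab}|$ by that amount and does not change $\phi$ on other edges, so the process stops within the stated number of games. At the end, orient each edge so that $\phi_{ab}\ge0$. Each edge then has $\phi_{ab}<1$ or $r_a<r_b$, so
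\[
\norm r^2=\sum_{ab}\phi_{ab}(r_a-r_b)\le\sum_{ab}\bigl(|r_a|+|r_b|\bigr)\le2n\norm r.\qedhere
\]
\end{proof}

Together these lemmas give the main construction.

\begin{theorem}\label{thm:lower}
Let $T$ be a tree on $n\ge2$ players whose ratings are level with mean $\mu$. Fix a player $v$, an integer $1\le q<n$, a number $0<\eps\le1/2$, and $\lambda\ge1/4$ with $s(\lambda)>0$. In
\[
O\left(\frac{\lambda\,n^3\log(1/\eps)}{s(\lambda)}\right)
\]
games along $T$, one can obtain a subtree of $q$ players, containing $v$, whose ratings are level with mean at least
\[
\mu+(1-\eps)\frac{\lambda(n-q)}2.
\]
In particular, $v$ can reach $\mu+(1-\eps)\lambda(n-1)/2$.
\end{theorem}
\begin{proof}
Assume $\mu=0$. For $1\le j<n$ we have $H_j\ge n/4$. Since the ratings sum to $0$, Cauchy--Schwarz shows that initially
\[
|Y_j|\le\sqrt{j(n-j)/n}\,\norm r\le2\sqrt{2nH_j}\le6H_j\le24\lambda H_j
\qquad(b_0\le j<n),
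\]
and $Y_n=0$. Perform $J$ sweeps, where $J$ is the least odd integer with $J\ge4(n/D)^2\log(25/\eps)$. As $\log\gamma\ge D^2/(4n^2)$, we have $25\gamma^{-J}\le\eps$. Lemma \ref{lem:progress} now gives
\[
X_j\le-(1-\eps)\lambda H_j\qquad(0\le j\le a_N).
\]

Name the vertices of $Q_N$, from foot to head, $\ell_{a_N+1},\dots,\ell_n=v$, and let $V_j=\{\ell_{j+1},\dots,\ell_n\}$. We claim that for $0\le j<n$ the set $V_j$ is connected and has mean rating at least $(1-\eps)\lambda j/2$. If $j\le a_N$, choose $t$ with $a_t=j$. Then $V_j=Q_t\cup\dots\cup Q_N$ is connected, because consecutive paths intersect, and its mean is $-X_j/(n-j)\ge(1-\eps)\lambda j/2$. If $j>a_N$, then $V_j$ is a final segment of the taut path $Q_N=V_{a_N}$. By (\ref{eq:taut}), its mean exceeds that of $Q_N$ by at least $\lambda(j-a_N)/2$. This proves the claim.

Lemma \ref{lem:cost} applies with $B=O(\lambda^2n^3\log(1/\eps))$, so the sweeps take the stated number of games. Finally, make $V_{n-q}$ level, which does not change its mean. By Lemma \ref{lem:level} and Cauchy--Schwarz this takes at most $n^{3/2}\norm r=O(n^{3/2}\sqrt B)$ games, which is within the same bound.
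\end{proof}

\begin{corollary}\label{cor:cube}
For every pot function, connected $G$, player $v$ and $k\ge1$, we have $R(G,v,k)=\Omega(\min(n,k^{1/3}))$.
\end{corollary}
\begin{proof}
Take $\lambda=1/4$, $\eps=1/2$ and $q=1$. On any subtree of $G$ with $m\ge2$ players that contains $v$, player $v$ reaches $(m-1)/16$ in at most $Cm^3$ games, with $C$ absolute. Use $m=\min(n,\lfloor(k/C)^{1/3}\rfloor)$. If this is less than $2$, then $k<8C$, and one win gives $v$ the rating $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:initial}]
For (a), let $\mu\ge0$ be the average. We may assume all ratings are below $n/16$, since otherwise no game is needed. Then $\norm{r-\mu}_1=2\sum_a(r_a-\mu)_+\le n^2/8$, where $x_+=\max(x,0)$. Lemma \ref{lem:level} makes a spanning tree level in at most $n^3/8$ games. Now apply Theorem \ref{thm:lower} with $\lambda=1/4$, $\eps=1/2$ and $q=1$.

For (b), the $m$ highest rated players have non-negative average for every $m$. Apply (a) to them, with $m=\min(n,\lfloor(k/C)^{1/3}\rfloor)$ and $C$ the constant in (a). If $m<2$, then $k<8C$ and it suffices to reach $1/4$. Either the top player already has that rating, or the second is rated above $-1/4$ and gains at least $1/2$ by beating the first.
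\end{proof}

To compete with the best strategy for every pot function, we use several values of $\lambda$ in succession, on smaller and smaller subtrees.

\begin{definition}
Let $\lambda_i=2^i/4$ for $i\ge0$. A \textbf{plan} is a finitely supported sequence of integers $0\le m_i\le n-1$, with $m_i=0$ whenever $s(\lambda_i)=0$. Its \textbf{value} and \textbf{price} are, respectively,
\[
\sum_i\lambda_im_i\qquad\text{and}\qquad\sum_{i:\,m_i>0}\frac{\lambda_im_i^3}{s(\lambda_i)}.
\]
\end{definition}

\begin{corollary}\label{cor:plan}
There is an absolute constant $C_1$ with the following property. For any plan and any connected graph on $n$ players rated $0$, any player $v$ can reach one eighth of the plan's value, using a number of games at most $C_1$ times its price.
\end{corollary}
\begin{proof}
Let $m_i^*=\max_{j\ge i}m_j$. Start with a subtree of $m_0^*+1$ players containing $v$. Go through the indices $i$ with $m_i^*>m_{i+1}^*$ in increasing order. At such an index $m_i^*=m_i\ge1$, and the current subtree is level and has $m_i+1\le2m_i$ players. Apply Theorem \ref{thm:lower} with $\lambda=\lambda_i$, $\eps=1/2$ and $q=m_{i+1}^*+1$, and pass to the resulting subtree. This takes $O(\lambda_im_i^3/s(\lambda_i))$ games. The last subtree is $\{v\}$, and its rating is at least
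\[
\frac14\sum_i\lambda_i(m_i^*-m_{i+1}^*)
=\frac14\Bigl(\lambda_0m_0^*+\sum_{i\ge1}\frac{\lambda_i}2m_i^*\Bigr)
\ge\frac18\sum_i\lambda_im_i.\qedhere
\]
\end{proof}

\section{Upper bound for the complete graph}\label{sec:upper}
This section shows that no sequence of games does much better than a plan. The upper bounds in \cite{shah} assume a tail condition on $\sigma$ and can exceed the lower bounds by an unbounded factor, so Theorem \ref{thm:main} needs a separate argument.

Fix a sequence of at most $k$ games among $n$ players who start at $0$. For each game, let $z$ and $z'$ be the absolute difference between the two players' ratings before and after it. Call $\tau=(z'-z)_+/2$ the \textbf{spread} of the game. By (\ref{eq:rule}),
\begin{equation}\label{eq:spread}
z'\le z+2,\qquad\tau\le1,\qquad\text{and}\qquad\tau\le\sigma(-z)\ \text{ if }z\ge1.
\end{equation}
For the last claim, the higher rated player gains at most $\sigma(-z)$, and a loss of at most one point cannot increase an absolute difference of $z\ge1$. For $\lambda\ge0$ define
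\[
W(\lambda)=\sum_{\text{games}}\tau\,(z'-\lambda)_+.
\]
Let $S_p$ be the sum of the $p$ highest ratings, and let $M_p\ge0$ be the largest value of $S_p/p$ at any time. So $M_1$ is the highest rating ever held, and $M_n=0$. The next lemma says that the top $p$ players can pull far ahead of the top $m$ only through games played across large gaps. Its proof uses the familiar device of measuring the energy of the part of a function that lies above a barrier.

\begin{lemma}\label{lem:energy}
For $1\le p<m\le n$ and $\lambda\ge0$,
\[
M_p\le M_m+\frac{\lambda(m-p)}2+\sqrt{\frac{2W(\lambda)}p}.
\]
\end{lemma}
\begin{proof}
For $0\le q\le m$, put $\pi_q=qM_m+\lambda q(m-q)/2$, and let $w_q$ be the largest value of $(S_q-\pi_q)_+$ seen so far. Initially $w=0$, and $w_0=w_m=0$ at all times. We track
\[
\Psi=\sum_{q=1}^m(w_q-w_{q-1})^2.
\]
Consider one game, and use primes for values after it. By convexity,
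\begin{equation}\label{eq:convex}
\Psi'-\Psi\le2\sum_{q=1}^{m-1}(2w_q'-w_{q-1}'-w_{q+1}')(w_q'-w_q).
\end{equation}
Sort the new ratings in decreasing order, with the two participants in positions $i<j$. The consecutive gaps $g_q=2S_q'-S_{q-1}'-S_{q+1}'$ are non-negative, and $\sum_{i\le q<j}g_q=z'$. The game preserves the sum of the two ratings and raises their maximum by at most $\tau$. Hence $S_q'\le S_q+\tau$ for $i\le q<j$, and $S_q'\le S_q$ for all other $q$.

Only indices with $w_q'>w_q$ contribute to (\ref{eq:convex}). At such an index $w_q'=S_q'-\pi_q$, so $0<w_q'-w_q\le S_q'-S_q$. It follows that $i\le q<j$ and $w_q'-w_q\le\tau$. Moreover $w_{q\pm1}'\ge S_{q\pm1}'-\pi_{q\pm1}$, so $2w_q'-w_{q-1}'-w_{q+1}'\le g_q-\lambda$. Therefore
\[
\Psi'-\Psi\le2\tau\sum_{i\le q<j}(g_q-\lambda)_+\le2\tau\,(z'-\lambda)_+.
\]
After the last game $\Psi\le2W(\lambda)$, and $pM_p-\pi_p\le w_p\le\sqrt{p\Psi}$ by Cauchy--Schwarz. Divide by $p$.
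\end{proof}

From here on, $p$ ranges over the powers of two $1,2,4,\dots$ less than $n$, and $p^+=\min(2p,n)$. Summing Lemma \ref{lem:energy} with $m=p^+$ shows that for any numbers $\lambda(p)\ge0$,
\begin{equation}\label{eq:dyadic}
M_1\le\sum_p\left(\frac{\lambda(p)\,(p^+-p)}2+\sqrt{\frac{2W(\lambda(p))}p}\,\right).
\end{equation}

\begin{lemma}\label{lem:extract}
For every pot function, $n\ge2$ and $k\ge1$, there is a plan with value at least $R(n,k)/100$ and price at most $200^3k$.
\end{lemma}
\begin{proof}
Take a sequence of games attaining $R=R(n,k)\ge1/2$. Put a game in class $0$ if $z<1$, and in class $i\ge1$ if $2\lambda_i\le z<4\lambda_i$. By (\ref{eq:spread}), a game in class $i$ has $z'\le12\lambda_i$ and $\tau\le4s(\lambda_i)$. Let $k_i$ be the number of games in class $i$, and put
\[
\nu_i=\bigl(k_i\,s(\lambda_i)/\lambda_i\bigr)^{1/3}.
\]
Class $i$ contributes at most $48\lambda_i^2\nu_i^3$ to $W(\lambda)$, and contributes nothing if $\lambda\ge12\lambda_i$. Use $\lambda(p)=12\sum_{i:\nu_i\ge p}\lambda_i$ in (\ref{eq:dyadic}). Since the square root is subadditive,
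\[
R\le\sum_i\lambda_i\Bigl(6\sum_{p\le\nu_i}p+10\,\nu_i^{3/2}\sum_{p>\nu_i}p^{-1/2}\Bigr).
\]
Indices with $\nu_i=0$ contribute nothing. For the others, the first inner sum is at most $2\min(\nu_i,n-1)$. The second is at most $\frac72\nu_i^{-1/2}$, and is empty unless $\nu_i<n-1$. Thus
\begin{equation}\label{eq:fifty}
R\le50\sum_i\lambda_i\min(\nu_i,n-1).
\end{equation}

Exchanging all wins and losses negates all ratings, so every rating stays in $[-R,R]$. Hence $k_i>0$ implies $\lambda_i\le R$, and these $\lambda_i$ sum to at most $2R$. The indices with $\nu_i<1/200$ therefore contribute at most $R/2$ to the right side of (\ref{eq:fifty}). Set $m_i=0$ for those indices and $m_i=\min(\lceil\nu_i\rceil,n-1)$ for the rest. This is a plan of value at least $R/100$. Since $m_i\le200\nu_i$, its price is at most $200^3\sum_ik_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The inequality $R(G,v,k)\le R(n,k)$ is immediate, and the bound by $\min(n,k^{1/3})$ is Corollary \ref{cor:cube}. It remains to show that the plan $(m_i)$ of Lemma \ref{lem:extract} has value $O(R(G,v,k))$.

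Fix an absolute integer $d\ge1$ with $2^d\ge200^3C_1$, and consider the shifted sequence $(m_{i+d})_{i\ge0}$. Since $s$ is non-increasing and $\lambda_i=2^{-d}\lambda_{i+d}$, it is a plan with price at most $2^{-d}200^3k\le k/C_1$. Corollary \ref{cor:plan} gives
\[
\sum_{i\ge d}\lambda_im_i\le2^{d+3}R(G,v,k).
\]
For $i<d$, note that $\lambda_i\ge s(\lambda_i)$, so the bound on the price forces $m_i\le\min(n,200k^{1/3})$. By Corollary \ref{cor:cube}, these $d$ terms also sum to $O(R(G,v,k))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:logistic}]
In this proof constants may depend on $c$. For $z\ge0$ we have $\frac12e^{-cz}\le\sigma(-z)\le e^{-cz}$. By (\ref{eq:spread}), every game has $\tau\le e^{c(3-z')}$, so $W(\lambda)=O(ke^{-c\lambda})$. Use $\lambda(p)=\frac1c\bigl(\log(k/p^3)\bigr)_+$ in (\ref{eq:dyadic}). The square root there is $O(p)$ for $p\le k^{1/3}$, and $O(\sqrt{k/p})$ for larger $p$. For every $n$ this gives
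\[
R(n,k)=O\Bigl(\sum_{p\le k^{1/3}}p\bigl(1+\log(k/p^3)\bigr)+\sum_{p>k^{1/3}}\sqrt{k/p}\Bigr)=O(k^{1/3}).
\]
With Corollary \ref{cor:cube}, this settles the case $n\ge k^{1/3}$.

If $n\le k^{1/3}$, then $\lambda(p)=\frac1c\bigl(L+3\log(n/p)\bigr)$. Since $\sum_p(p^+-p)=n-1$ and $\sum_pp\,(1+\log(n/p))=O(n)$,
\[
R(G,v,k)\le R(n,k)\le\frac{n-1}{2c}L+O(n).
\]
For the lower bound we may assume that $L$ exceeds a large constant, as otherwise $R(G,v,k)\ge0$ suffices. Apply Theorem \ref{thm:lower} to a spanning tree with $q=1$, $\eps=1/L$ and $\lambda=(L-2\log L)/c$. Then $s(\lambda)\ge L^2n^3/(4k)$, so the number of games is $O(k\log L/L)$, which is at most $k$. The rating of $v$ is at least
\[
\Bigl(1-\frac1L\Bigr)\frac{\lambda(n-1)}2\ge\frac{n-1}{2c}\,(L-2\log L-1).\qedhere
\]
\end{proof}

\section{Discussion}\label{sec:dis}
\subsection{Remaining questions}
No attempt was made to optimize $c_0$. What is its best value, and which trees are worst? For the logistic function, Theorem \ref{thm:logistic} leaves open whether the graph affects the leading constant once $n=\Omega(k^{1/3})$. Below the transition, can the error $O(\log(2+L))$ be reduced to $O(1)$ on every graph?

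Our strategy sends points in both directions along the same edge. Suppose instead that each pair has only one permitted winner, so that $G$ is a directed graph. \textbf{How high a rating is guaranteed on a strongly connected directed graph with $n$ players?}

\subsection{Connection to transport on graphs}
Shah relates the exponent $1/3$ to the mass movement argument for maximum overhang \cite{overhang}. Florescu, Peres and R\'acz \cite{fpr} extend that mass movement problem to graphs, and there the geometry is decisive. Moving a constant mass to distance $\rho$ takes $\Theta(\rho^{d+2})$ moves on $\mathbb Z^d$, and exponentially many on a binary tree. Their graph is the space in which mass moves. In our problem the players always move on the real line, and the graph says only who may push against whom.

Closer in form is the water transport problem of H\"aggstr\"om and Hirscher \cite{hh}. Each vertex holds a barrel of water, each edge is a pipe that may be opened, and the goal is to raise the level in one chosen barrel. Water only flows downhill, so nothing can be gained from equal levels. The Elo rule amounts to fitting each pipe with a pump that works well only against a small difference in level. Theorem \ref{thm:main} says that once such pumps are present, all connected networks on $n$ barrels are equally good, up to a constant factor.

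\begin{thebibliography}{9}
\bibitem{elo} A. E. Elo. \emph{The Rating of Chessplayers, Past and Present}. Arco, 1978.
\bibitem{fpr} L. Florescu, Y. Peres and M. Z. R\'acz. Optimal control for diffusions on graphs. arXiv:1703.09892, 2017.
\bibitem{hh} O. H\"aggstr\"om and T. Hirscher. Water transport on graphs. arXiv:1504.03978, 2015.
\bibitem{oz} S. Olesker-Taylor and L. Zanetti. An analysis of Elo rating systems via Markov chains. In \emph{Advances in Neural Information Processing Systems 37}, 2024. arXiv:2406.05869.
\bibitem{overhang} M. Paterson, Y. Peres, M. Thorup, P. Winkler and U. Zwick. Maximum overhang. \emph{American Mathematical Monthly} 116, 2009. arXiv:0707.0093.
\bibitem{rs} N. Robertson and P. D. Seymour. Graph minors. I. Excluding a forest. \emph{Journal of Combinatorial Theory, Series B} 35:39--61, 1983.
\bibitem{shah} R. Shah. Achieving the highest possible Elo rating. In \emph{12th International Conference on Fun with Algorithms (FUN 2024)}, LIPIcs 291, 29:1--29:21, 2024. arXiv:2203.14567.
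\end{thebibliography}

\end{document}
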